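\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title{An Asymptotically Sharp Step Size for Policy Iteration in Domain Randomized Linear Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze damped policy iteration for the average linear quadratic cost of $M$ systems with $n$ states that share one feedback gain. We assume only that the input weight is positive definite, that the state weight has smallest eigenvalue $q>0$, and that the initial gain stabilizes all the systems. If this gain has cost $\gamma$ and $T=2+M(\gamma/q-n)$, then every constant step size below $1/T$ preserves stability, decreases the cost, and makes the whole sequence converge to a stationary point, at any heterogeneity. For $M\ge2$, every step size above $1/(T-3/2)$ fails on some instance. For almost every collection of systems, the convergence to a stationary point is linear without gradient dominance. Finally, if the initial gain passes an explicit test of near-optimality for each system, the undamped iteration converges linearly to the unique global minimizer, even when the system matrices are far apart.
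\end{abstract}

\section{Introduction}

A controller designed in simulation has to cope with errors in the simulated dynamics. \emph{Domain Randomization} (DR) addresses this by optimizing one policy over many randomly drawn models \cite{tobin}. For the linear quadratic regulator (LQR), the task is to minimize an average of LQR costs over the gains that stabilize all the sampled systems.

The cost of one system is gradient dominated \cite{fazel}, whereas an average of two such costs can have a spurious local minimum \cite{shakeri}. Global convergence of gradient methods has therefore been proved for systems whose matrices are close to each other \cite{fujinami,nguyenle,lee}, or under a condition that involves the unknown minimizer \cite{shakeri}.

Policy Iteration (PI) needs no step size for one system \cite{hewer}, but it must be damped when several systems share the gain. Pasdar and Adib Yaghmaie \cite{pasdar} study this damped iteration. Assuming a compact sublevel set on which the objective is smooth, they prove that accumulation points are stationary. Assuming also gradient dominance, they prove a linear rate. Their step size involves a smoothness constant and a stability margin, neither of which is quantified.

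The same question arises for the Anderson--Moore iteration for output feedback \cite{anderson}, of which this method is a multiple-model version. Its classical analysis uses a sufficiently small step or a line search \cite{halyo,makila}. More recently, Talebi and Mesbahi \cite{talebi} gave a computable step that certifies stability, and Modares \cite{modares} limited the steps of a domain-randomized PI through certificates checked at each iteration. Explicit steps for gradient descent follow from bounds involving the norms of the system matrices and weights \cite{fazel,shakeri}. To our knowledge, the largest step that PI can safely take at a given cost level has not been identified.

In this paper, we determine the reciprocal of that step up to an additive constant $3/2$. Let $q>0$ be the smallest eigenvalue of the state weight, let $\gamma$ be the cost of a jointly stabilizing initial gain, and let $T=2+M(\gamma/q-n)$. We show that all constant steps $\alpha<1/T$ succeed and that, for $M\ge2$, each $\alpha>1/(T-3/2)$ fails on some instance. The system matrices and the input weight enter only through $\gamma$. The main tool is an explicit ellipsoid that lies inside the nonconvex sublevel set and touches its boundary at the current gain. With it, we strengthen the convergence theorems of \cite{pasdar}: the whole sequence converges, the rate under gradient dominance is explicit, and for almost all samples the rate is linear without gradient dominance. In this last case the limit is a stationary point, which need not be optimal. We also give a test on the initial gain that guarantees convergence to the global minimizer with unit steps. Our one additional requirement relative to \cite{pasdar} is $q>0$.

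Section~\ref{sec_pre} fixes the setting and Section~\ref{sec_pi} describes the algorithm. Section~\ref{sec_theory} proves stability, descent, and convergence. Section~\ref{sec_worst} gives the matching example, and Section~\ref{sec_end} concludes.

\section{Preliminaries}\label{sec_pre}

\textbf{Notations:} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\rho(\cdot)$ for the spectral radius, and $[M]=\{1,\dots,M\}$. The vector of ones is $\one$, and squares of vectors are entrywise. A quadratic form $\mathcal E(\cdot)$ has associated symmetric bilinear form $\mathcal E(\cdot,\cdot)$.

\subsection{Linear Quadratic Regulator}

System $j\in[M]$ is $x_{t+1}=A_jx_t+B_ju_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, white noise of covariance $I$, and stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. Let $u_t=Kx_t$ and $F_j=A_j+B_jK$. When $\rho(F_j)<1$, define
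\begin{align*}
P_j&=Q+K^\top RK+F_j^\top P_jF_j, & \Sigma_j&=I+F_j\Sigma_jF_j^\top,\\
R_j&=R+B_j^\top P_jB_j, & E_j&=RK+B_j^\top P_jF_j .
\end{align*}
These matrices are evaluated at $K$ unless another argument is shown. The cost is $J_j(K)=\Tr P_j=\Tr((Q+K^\top RK)\Sigma_j)$. If $K$ and $K+V$ both stabilize system $j$, then \cite{fazel}
\begin{equation}\label{eq_diff}
J_j(K+V)-J_j(K)=\Tr\big((2V^\top E_j+V^\top R_jV)\,\Sigma_j(K+V)\big).
\end{equation}
Introduce the local norm $\|V\|_{j,K}^2=\Tr(V^\top R_jV\Sigma_j)$, a weighted form of the metric in \cite{talebi}. Expanding \eqref{eq_diff} gives $\nabla J_j=2E_j\Sigma_j$ and
\begin{equation}\label{eq_hess}
\begin{aligned}
\tfrac12\nabla^2J_j[V,V]&=\|V\|_{j,K}^2+2\Tr(V^\top E_j\dot\Sigma_j[V]),\\
\dot\Sigma_j[V]&=\sum_{t\ge0}F_j^t\big(B_jV\Sigma_jF_j^\top+F_j\Sigma_jV^\top B_j^\top\big)(F_j^t)^\top,
\end{aligned}
\end{equation}
where $\dot\Sigma_j[V]$ is the derivative of $\Sigma_j$ along $V$.

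\subsection{Domain Randomization}

The sample-average objective, its domain, and its sublevel sets are
\[
J=\frac1M\sum_{j=1}^MJ_j,\qquad
\K=\{K:\rho(A_j+B_jK)<1\ \ \forall j\in[M]\},\qquad
\K_\gamma=\{K\in\K:J(K)\le\gamma\}.
\]
The following assumption is in force throughout.

\begin{assumption}[Weights and initialization]\label{ass}
$R\succ0$, $q:=\lambda_{\min}(Q)>0$, and a gain $K_0\in\K$ is given.
\end{assumption}

The function $J$ is rational, hence real analytic on the open set $\K$. The equation for $P_j$ yields $J(K)\ge nq+\lambda_{\min}(R)\|K\|_F^2$ and $\rho(F_j)^2\le1-q/(MJ(K))$. Consequently every $\K_\gamma$ is compact, as is well known \cite{fujinami,shakeri}. We define
\[
T(K):=2+M\big(J(K)/q-n\big)\ge2,\qquad T_0:=T(K_0).
\]

\section{Policy Iteration for Domain Randomized LQR}\label{sec_pi}

The improvement step of \cite{pasdar} solves $\sum_j(R_j\widehat K+B_j^\top P_jA_j)\Sigma_j=0$ for $\widehat K$. Define a positive definite operator and its norm by
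\[
\G_KV=\frac1M\sum_{j=1}^MR_jV\Sigma_j,\qquad
\|V\|_K^2=\langle V,\G_KV\rangle=\frac1M\sum_{j=1}^M\|V\|_{j,K}^2 .
\]
The direction $\Delta(K)=\widehat K-K$ and its length $\lambda(K)=\|\Delta(K)\|_K$ then satisfy
\begin{equation}\label{eq_dir}
\Delta=-\tfrac12\G_K^{-1}\nabla J,\qquad
\langle\nabla J,\Delta\rangle=-2\lambda^2,\qquad
\|\nabla J\|_F^2\le4\|\G_K\|\lambda^2 .
\end{equation}
Dividing $Q$ and $R$ by $q$ divides $J$ and the squared local norms by $q$, and leaves $\Delta$ and $T$ unchanged. We may therefore take $q=1$ in proofs.

Algorithm~\ref{alg} states the method with two step rules. Rule (C) gives the iteration of \cite{pasdar}, with an explicit range for the step. Rule (B) is Armijo backtracking, which takes longer steps when the instance permits.

\begin{algorithm}[ht]\caption{Damped Policy Iteration}\label{alg}
\KwIn{$\{(A_j,B_j)\}_{j=1}^M$, $Q\succ0$, $R\succ0$, $K_0\in\K$, and rule (C) or (B)}
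\For{$i=0,1,\dots$}{
Evaluate $P_j,\Sigma_j$ at $K_i$ for all $j$, and form $\Delta_i=\Delta(K_i)$\;
Under (C), take $\alpha_i=\alpha$ for a fixed $\alpha\in(0,1/T_0)$\;
Under (B), take the first $\alpha_i\in\{1,\frac12,\frac14,\dots\}$ with $K_i+\alpha_i\Delta_i\in\K$ and $J(K_i+\alpha_i\Delta_i)\le J(K_i)-\frac12\alpha_i\lambda(K_i)^2$\;
Set $K_{i+1}=K_i+\alpha_i\Delta_i$\;}
\end{algorithm}

\section{Theoretical Analysis}\label{sec_theory}

We first obtain stability and descent from a single inequality. We then prove convergence of the iterates, linear rates, and a criterion for global optimality.

\subsection{Closed-Loop Stability and Descent}

Two auxiliary inequalities are needed. The first concerns a system in balanced coordinates \cite{moore}. Its proof uses the argument behind the extremal property of the operator geometric mean \cite{ando}.

\begin{lemma}[Balanced dissipation]\label{lem_bal}
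Let $F\in\mathbb R^{N\times N}$ and $\Gamma\succ0$, and put $\mathcal S(Z)=\frac12(FZF^\top+F^\top ZF)$. If $\Gamma-\mathcal S(\Gamma)\succeq I$, then $\Gamma\succeq I$ and every symmetric $U$ satisfies
\[
\mathcal E(U):=\Tr(U^2)-\Tr(UFUF^\top)\ge\Tr(U\Gamma^{-1}U).
\]
\end{lemma}

\begin{proof}
Since $\mathcal S(\Gamma)\succeq0$, we have $\Gamma\succeq I$. After an orthogonal change of basis, $\Gamma=\diag(\tau_k)$. For all $X,Z\in\mathbb R^{N\times N}$,
\[
2\langle X,FZF^\top\rangle
=2\langle\Gamma^{-1/2}XF\Gamma^{1/2},\Gamma^{1/2}FZ\Gamma^{-1/2}\rangle
\le\Tr(\Gamma^{-1}XF\Gamma F^\top X^\top)+\Tr(F^\top\Gamma FZ\Gamma^{-1}Z^\top).
\]
Average this with the same inequality for $F^\top$, and use $\mathcal S(\Gamma)\preceq\Gamma-I$. For any $\varepsilon>0$, the result is
\[
2\langle X,\mathcal SZ\rangle\le\langle X,\mathcal AX\rangle+\langle Z,\mathcal BZ\rangle,
\]
where $\mathcal A$ and $\mathcal B$ multiply entry $(k,l)$ by $(\tau_l-1+\varepsilon)/\tau_k$ and $(\tau_k-1+\varepsilon)/\tau_l$, respectively. Thus $\|\mathcal A^{-1/2}\mathcal S\mathcal B^{-1/2}\|\le1$. Since $\mathcal A$ and $\mathcal B$ commute, this operator is similar to the self-adjoint operator $(\mathcal{AB})^{-1/4}\mathcal S(\mathcal{AB})^{-1/4}$. Hence $\mathcal S\preceq(\mathcal{AB})^{1/2}$. Letting $\varepsilon\to0$ gives
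\[
\Tr(UFUF^\top)\le\sum_{k,l}U_{kl}^2\sqrt{(1-\tau_k^{-1})(1-\tau_l^{-1})}
\le\sum_{k,l}U_{kl}^2\Big(1-\frac{\tau_k^{-1}+\tau_l^{-1}}2\Big),
\]
which is the claim.
\end{proof}

The second inequality is scalar. It is similar in spirit to the refinements of the Cauchy--Schwarz inequality in \cite{johnston}.

\begin{lemma}[Variance bound]\label{lem_var}
Let $N\ge2$, $y_1\ge\dots\ge y_N>0$, and $e_1,\dots,e_N\ge0$. Put $p_k=e_k+1$ for $k\in\{1,N\}$ and $p_k=e_k$ otherwise, and set
\[
p=\sum_kp_k,\qquad c=\frac1p\sum_kp_ky_k,\qquad s=\frac1p\sum_kp_ky_k^2,\qquad \varphi=p(s-c^2)\ge0 .
\]
Then
\[
\sum_{k,l}e_ke_l(y_ky_l-s)^2+\sum_ke_k(y_k^2-s)^2\le(2sp-y_1^2)\varphi .
\]
\end{lemma}

\begin{proof}
Let $g(x)=x^2-2cx+s\ge0$, so that $\sum_kp_kg(y_k)=2\varphi$. Since $y_ky_N\le y_k^2\le y_ky_1$, we have $(y_k^2-s)^2\le(y_ky_1-s)^2+(y_ky_N-s)^2$. The left side is therefore at most
\[
\sum_ke_k\sum_lp_l(y_ky_l-s)^2=sp\sum_ke_kg(y_k)\le sp\,\big(2\varphi-g(y_1)\big).
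\]
It remains to note that $sp\,g(y_1)-y_1^2\varphi=p(s-cy_1)^2\ge0$.
\end{proof}

We can now state the central estimate. It holds for every displacement $V$, whether or not it comes from PI.

\begin{theorem}[Stability and descent on an ellipsoid]\label{thm_ell}
Under Assumption~\ref{ass}, let $K\in\K$ and $V\in\mathbb R^{m\times n}$ satisfy
\[
\psi(V):=\langle\nabla J(K),V\rangle+2T(K)\|V\|_K^2\le0 .
\]
Then $K+V\in\K$ and $J(K+V)\le J(K)+\frac23\psi(V)$. In particular, for $0\le\alpha\le1/T(K)$, the gain $K+\alpha\Delta(K)$ lies in $\K$ and
\begin{equation}\label{eq_descent}
J(K+\alpha\Delta(K))\le J(K)-\tfrac43\alpha\big(1-\alpha T(K)\big)\lambda(K)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $q=1$ and write $T=T(K)$. In Steps 1--4 we assume $K+V\in\K$. Step 5 removes this assumption.

\emph{Step 1: Reduction to one system with identity weights.}
Define square matrices of order $2n+m$ by
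\[
\widetilde F_j=\begin{bmatrix}F_j&0&0\\(Q-I)^{1/2}&0&0\\R^{1/2}K&0&0\end{bmatrix},\qquad
\widetilde D_j=\begin{bmatrix}B_jV&0&0\\0&0&0\\R^{1/2}V&0&0\end{bmatrix}.
\]
Let $F=\diag(\widetilde F_j)$ and $D=\diag(\widetilde D_j)$, of order $N=M(2n+m)\ge2$. The matrix $F'=F+D$ is the same construction for $K+V$. Let
\[
P=I+F^\top PF,\qquad \Sigma=I+F\Sigma F^\top,\qquad \Sigma'=I+F'\Sigma'F'^\top .
\]
Block $j$ of $P$ is $\diag(P_j,I)$, and block $j$ of $\Sigma$ has leading submatrix $\Sigma_j$. Using $\Tr P=\Tr\Sigma$, we obtain
\[
T=2+\Tr\Sigma-N,\qquad \Tr\Sigma'-\Tr\Sigma=M\big(J(K+V)-J(K)\big),
\]
\[
\Psi:=M\psi(V)=2\Tr(D^\top PF\Sigma)+2T\Tr(D^\top PD\Sigma).
\]
Our goal is $\Tr\Sigma'-\Tr\Sigma\le\frac23\Psi$.

\emph{Step 2: An identity in balanced coordinates.}
Choose an invertible $S$ with $S\Sigma S^\top=S^{-\top}PS^{-1}=:\Gamma$, and put $Y=S\Sigma'S^\top$. By multiplying $S$ on the left by an orthogonal matrix, we arrange that
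\[
\Gamma^{-1/2}Y\Gamma^{-1/2}=\diag(y),\qquad y_1\ge\dots\ge y_N>0 .
\]
The matrix $\Gamma$ need not be diagonal. From now on, $F,D,F'$ denote $SFS^{-1},SDS^{-1},SF'S^{-1}$. With $W=SS^\top$,
\[
\Gamma-F\Gamma F^\top=W,\qquad \Gamma-F^\top\Gamma F=W^{-1},\qquad Y-F'YF'^\top=W .
\]
Thus $\Omega:=\Gamma-\mathcal S(\Gamma)=\frac12(W+W^{-1})\succeq I$, and Lemma~\ref{lem_bal} applies. Its form $\mathcal E$ plays the role of the Dirichlet form of a Markov chain. We have
\[
\mathcal E(\Gamma,U)=\Tr(\Omega U),\qquad \Tr\Sigma=\Tr(\Omega\Gamma)\ge\Tr\Gamma,\qquad \Tr\Sigma'=\Tr(W^{-1}Y).
\]
Taking the inner product of $Y$ with its Lyapunov equation gives
\begin{equation}\label{eq_id}
\Tr(YF'YF'^\top)-\Tr(YFYF^\top)=\mathcal E(Y)-\Tr(WY)=\mathcal E(Y-\Gamma)+\Tr\Sigma'-\Tr\Sigma .
\end{equation}
Set $f=\Gamma^{1/2}F\Gamma^{1/2}$ and $d=\Gamma^{1/2}D\Gamma^{1/2}$. Then $\Psi=2\langle f,d\rangle+2T\|d\|_F^2$, and the left side of \eqref{eq_id} equals $\sum_{k,l}y_ky_l(2f_{kl}d_{kl}+d_{kl}^2)$.

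\emph{Step 3: Bounding the cross term.}
For $h\in\mathbb R^N$, put $U_h=\Gamma^{1/2}\diag(h)\Gamma^{1/2}$. By Lemma~\ref{lem_bal},
\begin{equation}\label{eq_R}
\mathcal R(h):=\mathcal E(U_h)-\sum_k\Gamma_{kk}h_k^2=\sum_{k,l}(w_{kl}-f_{kl}^2)h_kh_l\ge0,
\end{equation}
where $w_{kk}=\Gamma_{kk}^2-\Gamma_{kk}$ and $w_{kl}=\Gamma_{kl}^2$ for $k\ne l$. Moreover, $\mathcal R(\one,h)=\Tr((\Omega-I)U_h)\ge0$ whenever $h$ has nonnegative entries.

Let $e_k=\Gamma_{kk}-1$. Then $w_{kk}=e_k^2+e_k$, and $\Gamma-I\succeq0$ gives $e_k\ge0$ and $w_{kl}\le e_ke_l$ for $k\ne l$. Define $p_k,p,c,s,\varphi$ as in Lemma~\ref{lem_var}, and put $u=y-\one$ and $\beta=2sp-y_1^2$. Note that $2\le p=2+\Tr\Gamma-N\le T$. Since $p_1\ge1$, we have $y_1^2\le sp$, so $\beta\ge sp\ge2s$. Expanding the square,
\begin{align*}
\sum_{k,l}(w_{kl}-f_{kl}^2)(y_ky_l-s)^2
&=\mathcal R(y^2)-2s\mathcal R(y)+s^2\mathcal R(\one)\\
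&=\mathcal R(y^2-s\one)+2s\mathcal R(\one,u^2)-2s\mathcal R(u)\ \ge\ -2s\mathcal R(u).
\end{align*}
Together with Lemma~\ref{lem_var}, this yields
\begin{equation}\label{eq_nu}
\nu:=\sum_{k,l}f_{kl}^2(y_ky_l-s)^2\le\beta\varphi+2s\mathcal R(u)\le\beta\big(\varphi+\mathcal R(u)\big).
\end{equation}

\emph{Step 4: Descent.}
The left side of \eqref{eq_id} equals
\[
s\Psi+2\sum_{k,l}(y_ky_l-s)f_{kl}d_{kl}-\sum_{k,l}(2sT-y_ky_l)d_{kl}^2
\le s\Psi+2\sqrt\nu\,\|d\|_F-\beta\|d\|_F^2\le s\Psi+\frac\nu\beta .
\]
Since $Y-\Gamma=U_u$, equations \eqref{eq_id}--\eqref{eq_nu} give
\[
\Tr\Sigma'-\Tr\Sigma\le s\Psi+\varphi-\sum_k\Gamma_{kk}u_k^2
\le c^2\Psi-p(c-1)^2\le\frac{p\Psi}{p-\Psi}.
\]
The second inequality uses $\Psi\le0$, $s\ge c^2$, $\Gamma_{kk}\ge p_k$, and $\sum_kp_ku_k^2=\varphi+p(c-1)^2$. The third follows by maximizing over $c$. Finally, $\mathcal R(\one)\ge0$ gives $\|f\|_F^2\le(p-2)^2+(p-2)\le p^2$. Hence $-\Psi\le\|f\|_F^2/(2T)\le p/2$, and $p\Psi/(p-\Psi)\le\frac23\Psi$.

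\emph{Step 5: Stability.}
By convexity, $\psi(\theta V)\le0$ for $\theta\in[0,1]$. The set of $\theta\in[0,1]$ with $K+\theta V\in\K$ is relatively open and contains $0$. By Steps 1--4, it equals the set on which $K+\theta V$ lies in the compact set $\K_{J(K)}$, so it is also closed. It is therefore all of $[0,1]$.

Inequality \eqref{eq_descent} follows because \eqref{eq_dir} gives $\psi(\alpha\Delta)=-2\alpha(1-\alpha T)\lambda^2$.
\end{proof}

Theorem~\ref{thm_ell} also covers gains restricted to a subspace. The minimizer of $\langle\nabla J,V\rangle+\|V\|_K^2$ over the subspace satisfies $\langle\nabla J,V\rangle=-2\|V\|_K^2$, so \eqref{eq_descent} holds with this direction and its length. With $M=1$, this gives an explicit step for the Anderson--Moore iteration under Assumption~\ref{ass}.

\subsection{Convergence of the Whole Sequence}

We next turn the one-step estimate into convergence. Let $\gamma=J(K_0)$ and define
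\[
\Lambda=\max_{K\in\K_\gamma}\|\G_K\|\le\frac\gamma q\Big(\|R\|+M\gamma\max_j\|B_j\|^2\Big),\qquad
c_0=\begin{cases}\frac43\alpha(1-\alpha T_0)&\text{under (C)},\\[2pt] 1/(7T_0)&\text{under (B)}.\end{cases}
\]
The bound on $\Lambda$ follows from $\|P_j\|\le M\gamma$ and $\|\Sigma_j\|\le J_j/q$. The choice $\alpha=1/(2T_0)$ gives $c_0=1/(3T_0)$.

\begin{theorem}[Convergence at any heterogeneity]\label{thm_conv}
Under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg} have the following properties.
\begin{enumerate}
\item $K_i\in\K_\gamma$ and $J(K_i)-J(K_{i+1})\ge c_0\lambda(K_i)^2$ for all $i$.
\item $\min_{i<k}\|\nabla J(K_i)\|_F^2\le4\Lambda(\gamma-nq)/(c_0k)$ for all $k\ge1$.
\item The sequence $\{K_i\}$ converges to a stationary point $K_\infty\in\K$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K_i\in\K_\gamma$, then $T(K_i)\le T_0$. Under (C), the first claim follows by induction from \eqref{eq_descent}. Under (B), \eqref{eq_descent} shows that every trial step of size at most $5/(8T_0)$ is accepted. Thus $\alpha_i\ge5/(16T_0)$, and the first claim follows again. Summing it gives $\sum_i\lambda(K_i)^2\le(\gamma-nq)/c_0$. By \eqref{eq_dir}, this proves the second claim and shows that $\nabla J(K_i)\to0$.

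For the third claim we use the argument of \cite{absil}. Let $K_\infty\in\K_\gamma$ be an accumulation point. It is stationary, and $g_i:=J(K_i)-J(K_\infty)$ decreases to $0$. If some $g_i=0$, then $\lambda(K_i)=0$ and the sequence is constant from that index on. Suppose that all $g_i>0$. Since $\|K_{i+1}-K_i\|_F\le\lambda(K_i)/\sqrt{\lambda_{\min}(R)}$, the first claim and \eqref{eq_dir} give $b>0$ with
\[
g_i-g_{i+1}\ge b\,\|\nabla J(K_i)\|_F\,\|K_{i+1}-K_i\|_F .
\]
The \L{}ojasiewicz inequality for real analytic functions (see \cite{absil}) provides $\vartheta\in(0,1)$, $C>0$, and a ball around $K_\infty$ on which $|J-J(K_\infty)|^\vartheta\le C\|\nabla J\|_F$. For $K_i$ in this ball, concavity gives
\[
g_i^{1-\vartheta}-g_{i+1}^{1-\vartheta}\ge(1-\vartheta)g_i^{-\vartheta}(g_i-g_{i+1})\ge\frac{(1-\vartheta)b}{C}\|K_{i+1}-K_i\|_F .
\]
Start at an index where both $\|K_i-K_\infty\|_F$ and $g_i$ are small enough. Telescoping shows that the later iterates stay in the ball and form a path of finite length. They therefore converge to $K_\infty$.
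\end{proof}

\subsection{Linear Convergence}

Randomness of the samples can take the place of gradient dominance in establishing a linear rate. The reason is the following application of the standard transversality method.

\begin{lemma}[Generic nondegeneracy]\label{lem_morse}
Fix $Q\succ0$, $R\succ0$, and $M$. For Lebesgue almost every $\{(A_j,B_j)\}_{j=1}^M$, the Hessian of $J$ is nonsingular at every stationary point in $\K$.
\end{lemma}

\begin{proof}
View $\nabla J(K)$ as a smooth function of $K$ and the system matrices, on the open set where $K$ is jointly stabilizing. The parametric transversality theorem \cite{gp} states that if $0$ is a regular value of this map, then it is a regular value of $K\mapsto\nabla J(K)$ for almost all system matrices. It thus suffices to show that the full derivative is surjective.

Let $X$ be orthogonal to its range. Moving $(A_j,B_j)$ in the direction $(-HK,H)$ fixes $F_j,P_j,\Sigma_j$ and changes $\nabla J$ at the rate $\frac2MH^\top P_jF_j\Sigma_j$. Since $H$ is arbitrary and $P_j\succ0$, we get $F_j\Sigma_jX^\top=0$ for every $j$. By \eqref{eq_hess}, $\dot\Sigma_j[X]=0$. Moving $K$ in the direction $X$ now gives $0=\nabla^2J[X,X]=2\|X\|_K^2$. Hence $X=0$.
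\end{proof}

\begin{theorem}[Linear convergence]\label{thm_lin}
Let Assumption~\ref{ass} hold and let $\{K_i\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item Let $J_\star=\min_{\K}J$. If $\|\nabla J\|_F^2\ge2\mu(J-J_\star)$ on $\K_\gamma$ for some $\mu>0$, then
\[
J(K_i)-J_\star\le\Big(1-\frac{c_0\mu}{2\Lambda}\Big)^i\big(J(K_0)-J_\star\big).
\]
\item Suppose instead that the systems lie outside the null set of Lemma~\ref{lem_morse}, as happens almost surely for independent samples from a distribution with a Lebesgue density. Then for every $K_0\in\K$ there are $C>0$ and $\varrho\in(0,1)$ such that $\|K_i-K_\infty\|_F\le C\varrho^i$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm_conv} and \eqref{eq_dir} give
\begin{equation}\label{eq_graddec}
J(K_i)-J(K_{i+1})\ge\frac{c_0}{4\Lambda}\|\nabla J(K_i)\|_F^2,
\end{equation}
which implies the first claim. For the second, the Hessian at $K_\infty$ is nonsingular. For large $i$ we thus have $\|K_i-K_\infty\|_F^2\le C_1\|\nabla J(K_i)\|_F^2$ and $g_i\le C_2\|K_i-K_\infty\|_F^2$. By \eqref{eq_graddec}, both $g_i$ and $\|K_i-K_\infty\|_F^2$ are at most a constant times $g_i-g_{i+1}$. Hence $g_i$ decays geometrically, and so does $\|K_i-K_\infty\|_F$.
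\end{proof}

For comparison, let $\bar r$ and $\bar\sigma$ bound $\|R_j\|$ and $\|\Sigma_j\|$ on $\K_\gamma$, so that $\Lambda\le\bar r\bar\sigma$. For a constant step $\alpha\le1/(2T_0)$, the first claim removes a fraction at least $\alpha\mu/(3\bar r\bar\sigma)$ of the gap per iteration. The fraction guaranteed in the proof of \cite[Theorem~5]{pasdar} is at most $\alpha\mu\lambda_{\min}(R)/(\bar r\bar\sigma)^2$.

\subsection{Global Optimality with Unit Steps}

The preceding results allow the systems to disagree arbitrarily. We now show that damping is unnecessary when they nearly agree about the gain. Let
\[
\lambda_j(K)=\|R_j^{-1}E_j\|_{j,K}
\]
be the length of the PI step that system $j$ would take alone. The next lemma follows the pattern of self-concordance estimates \cite{nesterov}, with the local norm in place of the Hessian norm.

\begin{lemma}[Variation of the local norm]\label{lem_loc}
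Let $q=1$, let $K$ stabilize system $j$, and put $v=\|V\|_{j,K}$ and $\ell=\lambda_j(K)$.
\begin{enumerate}
\item $\big|\frac12\nabla^2J_j(K)[V,V]-v^2\big|\le8\ell v^2$.
\item If $v<1/4$, then $K+V$ stabilizes system $j$ and, for all $X$,
\[
(1-4v)\|X\|_{j,K}\le\|X\|_{j,K+V}\le\frac{\|X\|_{j,K}}{1-4v},\qquad
1+8\lambda_j(K+V)\le\frac{1+8\ell}{(1-4v)^2}.
\]
\item If $K+V$ stabilizes system $j$, then $v':=\|R_j^{1/2}V\Sigma_j(K+V)^{1/2}\|_F$ satisfies
\[
v'\ge\frac v{1+2v},\qquad J_j(K+V)-J_j(K)\ge(1-4\ell)v'^2-2\ell v' .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index from $B_j,F_j,P_j,\Sigma_j,E_j$. Split $F^t=F^{\lfloor t/2\rfloor}F^{\lceil t/2\rceil}$ and apply Cauchy--Schwarz. Since $\sum_t(F^t)^\top F^t\preceq P$, all real or complex $X,Z$ of compatible sizes satisfy
\begin{equation}\label{eq_l1}
\sum_{t\ge0}\|XF^tZ\|_F\le2\|X\Sigma^{1/2}\|_F\,\|P^{1/2}Z\|_F .
\end{equation}
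We also have $B^\top PB\preceq R_j$, $F^t\Sigma(F^t)^\top\preceq\Sigma$, and $(F^t)^\top PF^t\preceq P$. Further, $E^\top R_j^{-1}E\preceq K^\top RK+F^\top PF\preceq P$ by a Schur complement. The derivatives along $V$ satisfy
\[
\xi^\top\dot\Sigma\xi=2\sum_t\big(\xi^\top F^tBV\Sigma^{1/2}\big)\big(\Sigma^{1/2}(F^{t+1})^\top\xi\big),\qquad
\xi^\top\dot P\xi=2\sum_t\big(R_j^{1/2}VF^t\xi\big)^\top\big(R_j^{-1/2}EF^t\xi\big).
\]
Bound the second factors uniformly in $t$ and sum the first factors by \eqref{eq_l1}. This gives
\begin{equation}\label{eq_dots}
\pm\dot\Sigma\preceq4v\Sigma,\qquad \pm\dot P\preceq4vP,\qquad \pm\dot R_j\preceq4vR_j .
\end{equation}
The first claim follows from \eqref{eq_hess}.

For the second, let $v(\theta)=\|V\|_{j,K+\theta V}$. As long as $K+\theta V$ is stabilizing, \eqref{eq_dots} bounds the logarithmic derivative of $\|X\|_{j,K+\theta V}$ in absolute value by $4v(\theta)$. Taking $X=V$ gives $v(\theta)\le v/(1-4v\theta)$. By \eqref{eq_dots}, $P$ then stays bounded, so compactness of the sublevel sets of $J_j$ keeps the gain stabilizing up to $\theta=1$. The norm bounds follow from $\int_0^14v(\theta)\,d\theta\le-\log(1-4v)$.

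Next take $X=R_j^{-1}E$. We have $\dot E=R_jV+B^\top\dot PF$, and the series for $\dot P$ and $\dot\Sigma[X]$ give
\[
\Tr(X^\top B^\top\dot PF\Sigma)=\Tr(V^\top E\,\dot\Sigma[X])\le4v\ell^2 .
\]
The derivative of $\lambda_j^2$ along $V$ is therefore
\[
2\Tr(X^\top\dot E\Sigma)-\Tr(X^\top\dot R_jX\Sigma)+\Tr(X^\top R_jX\dot\Sigma)\le2v\ell(1+8\ell).
\]
Apply this at each point of the segment. As $\lambda_j$ is locally Lipschitz, $\frac d{d\theta}\log(1+8\lambda_j)\le8v(\theta)$ almost everywhere. Integration completes the second claim.

For the third, let $F'=F+BV$ and $\Sigma'=\Sigma_j(K+V)$. Then
\[
XF'^t-XF^t=\sum_{k<t}\big(XF^{t-1-k}BR_j^{-1/2}\big)\big(R_j^{1/2}VF'^k\big).
\]
This is a convolution whose input has $\ell^2$ norm $v'$. Apply \eqref{eq_l1} with $Z=BR_j^{-1/2}\zeta$, for complex unit vectors $\zeta$. It shows that the frequency response of the kernel has norm at most $2\|X\Sigma^{1/2}\|_F$. By Parseval's identity and the triangle inequality,
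\[
\big|\,\|X\Sigma'^{1/2}\|_F-\|X\Sigma^{1/2}\|_F\big|\le2v'\|X\Sigma^{1/2}\|_F .
\]
Taking $X=R_j^{1/2}V$ gives $v-v'\le2vv'$. Taking $X=R_j^{-1/2}E$ and using \eqref{eq_diff} bounds the cost difference from below by $v'^2-2v'\ell(1+2v')$.
\end{proof}

The following quantities can be computed from the first policy evaluation:
\[
\delta=\max_j\lambda_j(K_0),\qquad
\kappa=\max_j\max_{V\ne0}\frac{\|V\|_{j,K_0}^2}{\|V\|_{K_0}^2}\in[1,M],\qquad
\eta=\delta\sqrt{\kappa/q}.
\]

\begin{theorem}[Convergence to the global minimizer]\label{thm_unit}
Under Assumption~\ref{ass}, suppose that $\eta\le1/200$. Then $J$ has a unique global minimizer $K_\star$ on $\K$, rule (B) selects $\alpha_i=1$ for every $i$, and
\[
\|K_{i+1}-K_\star\|_{K_0}\le75\eta\,\|K_i-K_\star\|_{K_0}\le\tfrac38\|K_i-K_\star\|_{K_0}.
\]
\end{theorem}

\begin{proof}
Take $q=1$, so that $\delta\le\eta$. Write $|\cdot|=\|\cdot\|_{K_0}$ and $\mathbb B=\{K:|K-K_0|\le2.1\delta\}$.

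We first locate the minimizers. Suppose $K_0+V\in\K_\gamma$. Let $\bar v$ be the root mean square over $j$ of the numbers $v'$ in the third claim of Lemma~\ref{lem_loc}. Averaging that claim gives
\[
(1-4\delta)\bar v^2\le2\delta\bar v,\qquad \bar v\ge\frac{|V|}{1+2\sqrt\kappa\,|V|}.
\]
Hence $(1-4\delta)|V|\le2\delta+4\eta|V|$, and $|V|\le2\delta/(1-8\eta)\le2.1\delta$. Thus $\K_\gamma\subset\mathbb B$. Global minimizers exist by compactness, and all of them lie in $\mathbb B$.

For $K\in\mathbb B$ we have $\|K-K_0\|_{j,K_0}\le2.1\eta$, so $\mathbb B\subset\K$ by Lemma~\ref{lem_loc}. In the given range of $\eta$, $(1-8.4\eta)^2\ge1-17\eta$ and $(1-8.4\eta)^{-2}\le1+18\eta$. The lemma therefore gives $8\lambda_j(K)\le27\eta$ and
\begin{equation}\label{eq_sand}
\begin{aligned}
(1-17\eta)\G_{K_0}&\preceq\G_K\preceq(1+18\eta)\G_{K_0},\\
(1-44\eta)\G_{K_0}&\preceq\tfrac12\nabla^2J(K)\preceq(1+48\eta)\G_{K_0}.
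\end{aligned}
\end{equation}
So $J$ is strongly convex on $\mathbb B$, and $K_\star$ is unique. As $\nabla J(K_\star)=0$,
\[
(1-44\eta)|K_0-K_\star|^2\le\tfrac12\langle\nabla J(K_0),K_0-K_\star\rangle\le\delta|K_0-K_\star|,
\]
which gives $|K_0-K_\star|\le1.3\delta$.

For $K\in\mathbb B$, let $\mathcal H$ be the average of $\frac12\nabla^2J$ over the segment from $K_\star$ to $K$. Then $K+\Delta(K)-K_\star=\G_K^{-1}(\G_K-\mathcal H)(K-K_\star)$. By \eqref{eq_sand},
\[
|K+\Delta(K)-K_\star|\le\frac{65\eta}{1-17\eta}|K-K_\star|\le75\eta\,|K-K_\star| .
\]
By induction, the undamped iterates satisfy $|K_i-K_0|\le(1+\frac38)\,1.3\delta$ and remain in $\mathbb B$. Finally, Taylor's formula and \eqref{eq_sand} give
\[
J(K_i+\Delta_i)-J(K_i)\le\Big(-2+\frac{1+48\eta}{1-17\eta}\Big)\lambda(K_i)^2\le-\tfrac12\lambda(K_i)^2,
\]
so rule (B) accepts the unit step.
\end{proof}

The test can be repeated at any iterate, and it does not bound the distance between the models. For example, take $Q=R=1$ and the unstable scalar systems $(A_j,B_j)=(\cosh\theta_j,\sinh\theta_j)$, with arbitrary $\theta_j>0$. At $K_0=-1$ we have $F_j=e^{-\theta_j}$ and $E_j=0$, so $\eta=0$. By continuity, Theorem~\ref{thm_unit} applies on a neighborhood of each such collection, however far apart the $\theta_j$ are.

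\section{Worst-Case Analysis}\label{sec_worst}

We close with an example showing that the range of rule (C) can hardly be enlarged. It consists of two systems that pull the gain in opposite directions.

\begin{theorem}[Sharpness of the step size]\label{thm_sharp}
Let $M\ge2$, $n,m\ge1$, $q>0$, $\gamma>nq$, and $T=2+M(\gamma/q-n)$. For every $\alpha>1/(T-\frac32)$, there are $M$ systems, weights $Q=qI$ and $R\succ0$, and a gain $K_0\in\K_\gamma$ for which the iteration $K_{i+1}=K_i+\alpha\Delta(K_i)$ increases the cost at its first step and does not converge to a stationary point. If $n=m=1$, the objective in this example is strongly convex.
\end{theorem}

\begin{proof}
Take $q=1$. Choose $\tau>1$ with $2\tau<T$ and $\alpha(4\tau-3)>2$, and let $a=\sqrt{1-1/\tau}$ and $R=rI$ with $r>0$. Let $\Pi$ denote a matrix of the appropriate size whose only nonzero entry is $\Pi_{11}=1$. Set
\[
A_1=a\Pi,\qquad A_2=-a\Pi,\qquad B_1=B_2=\Pi,\qquad A_j=0,\ B_j=0\quad(j\ge3).
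\]
The gain $k\Pi$ is jointly stabilizing exactly when $|k|<1-a$. At such a gain, $R_j$ and $\Sigma_j$ are diagonal and $E_j$ is a multiple of $\Pi$, so the iteration stays on this line. Along it,
\[
h(k):=MJ(k\Pi)=(1+rk^2)\Big(\frac1{1-(a+k)^2}+\frac1{1-(a-k)^2}+M-2\Big)+M(n-1).
\]
Expanding the geometric series shows that $h$ is a power series in $k^2$ with nonnegative coefficients and a positive quadratic term. Hence $h$ is even and strongly convex, and $0$ is the only stationary point on the line. Also $T(0)=2\tau<T$, which means $J(0)<\gamma$.

The iteration is $k\mapsto\Theta(k)=k-\alpha h'(k)/(2G(k))$, where $G(k)=M\|\Pi\|_{k\Pi}^2$. Direct calculation gives
\[
\tfrac12h''(0)=2\tau^2(4\tau-3)+r(2\tau+M-2),\qquad G(0)=2\tau^2+r(2\tau+M-2).
\]
As $r\to0$, $\Theta'(0)$ tends to $1-\alpha(4\tau-3)<-1$. Fix $r$ with $\Theta'(0)<-1$. Then $|\Theta(k)|>|k|$ for all small $k\ne0$. The first step from such a point increases the cost, and an orbit can converge to $0$ only by reaching it exactly. Since $\Theta$ is a nonconstant rational function, only countably many initial points reach $0$. Any sufficiently small $k_0$ outside this set gives the required $K_0=k_0\Pi$.
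\end{proof}

Let $\alpha_\star$ be the supremum of the constant steps that give convergence to a stationary point for all instances with the given $M\ge2$, $n$, $m$, $q$, and all $K_0\in\K_\gamma$. Theorems~\ref{thm_conv} and~\ref{thm_sharp} show that
\[
M\Big(\frac\gamma q-n\Big)+\frac12\ \le\ \frac1{\alpha_\star}\ \le\ M\Big(\frac\gamma q-n\Big)+2 .
\]
In particular, the factor $M$ is unavoidable, and no positive step works uniformly as $q\to0$ with $\gamma$ fixed.

The example also limits Theorem~\ref{thm_unit}. For $M=2$ and $n=m=1$, we have $\eta\to\sqrt{\tau(\tau-1)}$ as $r,k_0\to0$, and the unit step fails once $\tau>5/4$. The constant $1/200$ therefore cannot be replaced by $0.6$.

\section{Conclusion}\label{sec_end}

For positive definite weights and at least two systems, we determined the reciprocal of the largest safe constant step of domain-randomized PI to within $3/2$. Steps below our bound preserve stability and give convergence of the whole sequence to a stationary point, at a linear rate for almost all samples. When the systems nearly agree about the initial gain, unit steps converge to the global minimizer.

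The additive gap of $3/2$ remains open. Other natural questions concern singular state weights, inexact policy evaluation, and sharp step sizes expressed through the largest individual cost.

\begin{thebibliography}{99}
\bibitem{tobin} J. Tobin, R. Fong, A. Ray, J. Schneider, W. Zaremba, and P. Abbeel, ``Domain randomization for transferring deep neural networks from simulation to the real world,'' in \emph{Proc. IROS}, 2017.
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{shakeri} S. Shakeri, P. Baranyi, and M. Mesbahi, ``Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version,'' arXiv:2608.02493, 2026.
\bibitem{fujinami} T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, ``Policy gradient for LQR with domain randomization,'' in \emph{Proc. IEEE CDC}, 2025.
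\bibitem{nguyenle} A. Nguyen-Le and N. Matni, ``On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis,'' arXiv:2603.14197, 2026.
\bibitem{lee} J. Lee and N. Matni, ``Globally convergent federated LQR for heterogeneous dynamics,'' arXiv:2612.31165, 2026.
\bibitem{hewer} G. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol. 16, 1971.
\bibitem{pasdar} A. Pasdar and F. Adib Yaghmaie, ``Policy iteration for domain randomized linear quadratic systems,'' arXiv:2609.04794, 2026.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, \emph{Linear Optimal Control}. Prentice-Hall, 1971.
\bibitem{halyo} N. Halyo and J. R. Broussard, ``Algorithms for output feedback, multiple-model, and decentralized control problems,'' in \emph{First Annual NASA Aircraft Controls Workshop}, 1983.
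\bibitem{makila} P. M. M\"akil\"a and H. T. Toivonen, ``Computational methods for parametric LQ problems: A survey,'' \emph{IEEE Trans. Autom. Control}, vol. 32, 1987.
\bibitem{talebi} S. Talebi and M. Mesbahi, ``Policy optimization over submanifolds for linearly constrained feedback synthesis,'' arXiv:2201.11157, 2022.
\bibitem{modares} H. Modares, ``Data-driven LQR with uncertainty refinement and domain randomization, Part II: Fisher-majorized certified policy iteration,'' arXiv:2610.33795, 2026.
\bibitem{moore} B. C. Moore, ``Principal component analysis in linear systems: Controllability, observability, and model reduction,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
\bibitem{ando} T. Ando, ``Concavity of certain maps on positive definite matrices and applications to Hadamard products,'' \emph{Linear Algebra Appl.}, vol. 26, 1979.
\bibitem{johnston} N. Johnston, S. Plosker, C. Torrance, and L. M. B. Varona, ``Generalizing the Cauchy--Schwarz inequality: Hadamard powers and tensor products,'' preprint, 2025.
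\bibitem{absil} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, 2005.
\bibitem{gp} V. Guillemin and A. Pollack, \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{nesterov} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\end{thebibliography}

\end{document}
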